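\documentclass[12pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\diff{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A counting proof of the delay formula for polling models with forced idle times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cyclic polling models whose server may stay at an empty station to wait for new messages.
Arrivals are Poisson, the total load is less than one, and service and switchover times have arbitrary distributions with finite second moments.
Aurzada and Schwinn expressed the steady-state mean average queueing delay in terms of the server's waiting behaviour, for their Strategy~III with any number of stations and for their Strategies~II and~IV with two stations.
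We give a short, self-contained proof of both formulas.
A count over pairs of messages replaces the workload decomposition and the Pollaczek--Khinchine formula, and a symmetry of the cyclic order replaces the evaluation of nested sums.
\end{abstract}

\section{Introduction}
\subsection{Model}\label{subsec:model}
We use the polling model and the notation of Aurzada and Schwinn~\cite{AS}.
A single server visits the stations $1,\dots,N$ cyclically, where $N\geq1$.
Messages reach station~$i$ in a Poisson stream of rate $\lambda_i>0$.
Their lengths (service times) are identically distributed with mean $b_i>0$ and second moment $b_i^{(2)}<\infty$.
Each move from station~$i$ to the next one takes a switchover time distributed as $R_i\geq0$, with mean $r_i$ and second moment $r_i^{(2)}<\infty$.
All arrival streams, lengths and switchover times are independent.
We write
$$
\rho_i\coloneqq\lambda_ib_i,\quad
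\rho_0\coloneqq\sum_{i=1}^N\rho_i,\quad
r_0\coloneqq\sum_{i=1}^Nr_i,\quad
r_0^{(2)}\coloneqq\sum_{i=1}^Nr_i^{(2)}+2\sum_{i<j}r_ir_j.
$$

The delay of a message is the time from its arrival to the beginning of its service.
If $\E D_i$ is its steady-state mean at station~$i$, the \emph{mean average queueing delay} is
$$
\bar D\coloneqq\sum_{i=1}^N\frac{\rho_i}{\rho_0}\,\E D_i.
$$

\subsection{Wait-and-see strategies}
Whenever the current station holds messages, the server serves them in order of arrival and without interruption.
When the station is empty, the server either \emph{waits} there or leaves.
We call it \emph{idle} if it is waiting or switching.
The four strategies of~\cite{AS} use a constant $T_i\geq0$ to decide when the server leaves station~$i$.
\begin{itemize}
\item \textbf{Strategy~I.} It leaves once its waiting periods in this visit add up to~$T_i$.
\item \textbf{Strategy~II.} A timer of length $T_i$ starts with the visit. The server leaves at the first moment at which the timer has expired and the station is empty.
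\item \textbf{Strategy~III.} The same rule applies, but the timer starts at the first moment of the visit at which the station is empty.
\item \textbf{Strategy~IV.} If the visit begins at an empty station and nothing arrives there within time $T_i$, the server leaves at that time. Otherwise it leaves at the end of the first busy period.
\end{itemize}
In each case the server ignores the other stations and waits for a total time of at most $T_i$ per visit.

\subsection{Overview of contents}
We reprove the two delay formulas of~\cite{AS} in their full generality.
They are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}.
Let each queued message pay a cost at a rate equal to its length, so that the mean cost rate is $\rho_0\bar D$.
The proof consists of three observations.
\begin{itemize}
\item Two queued messages of lengths $B$ and $B'$ cost each other $BB'$, whichever is served first. This yields a linear equation for $\bar D$, in which only the cost paid during idle times remains to be found (Lemma~\ref{lem:pairs}).
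\item A switchover can be treated as a visit to a station of load zero. One formula for the cost then covers both switching and waiting (Lemma~\ref{lem:idle}).
\item That formula contains a sum over cyclically ordered triples. Exchanging two members of a triple reverses its cyclic order, and this evaluates the sum (identity~\eqref{eq:swap}).
\end{itemize}
The further results of~\cite{AS}, on computing the server's waiting characteristics and on when it is worth waiting, are not treated here.

\subsection{Related work}
The proof in~\cite{AS} follows the analysis of Strategy~I by Aurzada, Beck and Scheutzow~\cite{ABS}.
Both papers invoke the workload decomposition of Boxma and Groenendijk~\cite{BG}, which Boxma, Schlegel and Yechiali~\cite{BSY} had used for a two-station model with a waiting server.
They insert the mean workload of the M/G/1 queue, compute the mean workloads during switching and during waiting as two separate families of nested sums, and combine the results.
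A martingale approach to such decompositions is given by Kella and Boxma~\cite{KB}.

Lemma~\ref{lem:pairs} is equivalent to the decomposition at the level of means, so its statement is not new.
Splitting the delay into a busy and an idle part to obtain a linear equation is the method of Bertsekas and Gallager~\cite[Section~3.5]{BeGa} and of Cady~\cite{Cady}.
Cady's argument is the closest to ours.
It permutes labels among the messages, requires equal mean lengths at all stations, and has no waiting periods.
We use instead the symmetry of the cost $BB'$, which is the classical interchange argument of Smith~\cite{Smith} and is closely related to Kleinrock's conservation law~\cite{Kleinrock}.

Lemma~\ref{lem:idle} sorts work by the period in which it arrived, as in~\cite{BG,ABS,AS}.
Identity~\eqref{eq:swap} extends a fact used for models without waiting, for instance in~\cite{Cady}: the two arcs between two stations make up the whole cycle.
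Our contribution is to combine these ideas into a direct proof for wait-and-see strategies.

\section{Results}\label{sec:results}
Throughout, the model is that of Section~\ref{subsec:model}, in steady state and with $\rho_0<1$.
We exclude the case $r_0=T_1=\dots=T_N=0$, in which the formulas are undefined.

Let $L_i$ be the length of a visit to station~$i$ and $U_i$ the time the server spends waiting during it.
Put $f_i\coloneqq\E U_i$ and $f_0\coloneqq\sum_{i=1}^Nf_i$.
Seen from a random instant at which the server waits at station~$i$, let $w_i$ be the mean time since the visit began and $\tilde r_{i-1}$ the mean length of the switchover that led to it.
That is,
$$
f_iw_i=\E\int_0^{L_i}s\,\one\{\text{idle at time $s$ of the visit}\}\diff s,
\qquad
f_i\tilde r_{i-1}=\E[R_{i-1}U_i],
$$
where $i-1$ means $N$ if $i=1$.
Both products are zero if $f_i=0$.

\begin{thm}[{\cite[Theorem~1]{AS}}]\label{thm:main}
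For Strategy~III and every $N\geq1$,
\begin{equation}\label{eq:main}
\begin{split}
\bar D={}&\frac{\sum_{i=1}^N\lambda_ib_i^{(2)}}{2(1-\rho_0)}
+\frac{(r_0+f_0)\bigl(\rho_0^2-\sum_{i=1}^N\rho_i^2\bigr)}{2\rho_0(1-\rho_0)}
-\frac{\sum_{i=1}^Nf_i\rho_i(\rho_0-\rho_i)}{\rho_0(1-\rho_0)}\\
&+\frac{\frac12\rho_0r_0^{(2)}+r_0\sum_{i=1}^Nf_i(\rho_0-\rho_i)}{\rho_0(r_0+f_0)}\\
&+\frac1{\rho_0(r_0+f_0)}\Biggl[\sum_{i=1}^Nf_iw_i(\rho_0-\rho_i)
+\sum_{1\leq i<j\leq N}f_if_j(\rho_0-\rho_i-\rho_j)\Biggr].
\end{split}
\end{equation}
\end{thm}

\begin{thm}[{\cite[Theorem~2]{AS}}]\label{thm:two}
For Strategies~II--IV and $N=2$,
\begin{equation*}
\begin{split}
\bar D={}&\frac{\sum_{i=1}^2\lambda_ib_i^{(2)}}{2(1-\rho_0)}
+\frac{r_0\rho_1\rho_2}{\rho_0(1-\rho_0)}+\frac{r_0^{(2)}}{2(r_0+f_0)}\\
&+\frac{\rho_2f_1(r_1+\tilde r_2+w_1)+\rho_1f_2(\tilde r_1+r_2+w_2)}{\rho_0(r_0+f_0)}.
\end{split}
\end{equation*}
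\end{thm}

Finiteness of $\bar D$ is not assumed and follows from the proof.

\section{Proofs}\label{sec:proofs}
\subsection{Preparations}
\paragraph{Steady-state means.}
The model regenerates whenever the server reaches station~$1$ and the whole system is empty.
Let $[0,\tau)$ be a regeneration period.
Its mean length and mean number of cycles are finite.
This is the stability which~\cite{AS} presupposes, and we verify it in Section~\ref{subsec:steady} for completeness.
By the renewal-reward theorem~\cite[Chapter~VI]{Asmussen}, a steady-state mean per unit time, per cycle or per message is the mean total over $[0,\tau)$, divided by $\E\tau$, by the mean number of cycles or by the mean number of messages, respectively.
In particular, a mean per cycle is the mean per unit time multiplied by the mean cycle time $\E C$.

Let $a_n$ and $B_n$ be the arrival times and lengths of the messages.
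We use the compensation formula for Poisson processes~\cite[Chapter~VIII]{Bremaud}: if $H$ is a non-negative, adapted, left-continuous process, then
\begin{equation}\label{eq:poisson}
\E\sum_nB_nH(a_n)=\rho_0\,\E\int_0^\infty H(t)\diff t.
\end{equation}
The same holds for the messages of station~$i$ with the factor $\rho_i$, and for $B_n^2/2$ in place of $B_n$ with the factor $\beta\coloneqq\frac12\sum_{i=1}^N\lambda_ib_i^{(2)}$.

\paragraph{Stages.}
A cycle consists of $2N$ \emph{stages} $1,1',\dots,N,N'$, where $i$ is the visit to station~$i$ and $i'$ is the switchover after it.
We set $\rho_{i'}\coloneqq0$.
For any stage~$k$, let $L_k$ be its length and $U_k$ its idle time, and put
$$
u_k\coloneqq\E U_k,\qquad
m_k\coloneqq\E\int_0^{L_k}s\,\one\{\text{idle at time $s$ of the stage}\}\diff s.
$$
Thus
$$
(u_i,m_i)=(f_i,f_iw_i),\qquad
(u_{i'},m_{i'})=\bigl(r_i,\tfrac12r_i^{(2)}\bigr),\qquad
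u_0\coloneqq\sum_ku_k=r_0+f_0.
$$
All work that arrives in $[0,\tau)$ is served in that period, so the server works at station~$i$ for a fraction $\rho_i$ of the time.
This gives the first of the identities
\begin{equation}\label{eq:length}
\E L_k=u_k+\rho_k\E C,\qquad \E C=\frac{u_0}{1-\rho_0},
\end{equation}
and summing it over all stages gives the second.

For three \emph{distinct} stages we write $l\to j\to k$ if, after $l$, the server reaches $j$ before~$k$.
In a product $L_jU_k$, the length $L_j$ refers to the last occurrence of stage~$j$ before the stage~$k$ in question.

\subsection{Proofs of the basic theorems}
Let $Q(t)$ be the total length of the queued messages, that is, of those present whose service has not begun.
We regard $Q(t)$ as a cost rate and denote by $J$ the mean cost per cycle that is paid while the server is idle.
The next two lemmas hold for all four strategies and all~$N$.

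\begin{lem}\label{lem:pairs}
If $J<\infty$, then
$$
\bar D=\frac{\beta}{1-\rho_0}+\frac{J}{\rho_0u_0}.
$$
\end{lem}

\begin{proof}
Let $S(t)$ be the remaining length of the message in service, or zero if there is none.
A message with length $B$ and delay $D$ contributes $BD$ to $\int Q\diff t$ and $B^2/2$ to $\int S\diff t$.
At a given station, the delay of a message is independent of its own length.
Hence the time averages are $\E Q=\rho_0\bar D$ and $\E S=\beta$.

Every cost paid while the server is busy belongs to a pair of messages, the one that pays and the one in service.
Consider an arriving message of length $B$ and any earlier message, of length~$B'$.
If the earlier one is still queued, one of the two stays queued throughout the service of the other, so the pair costs $BB'$ in either order.
If it is in service, the pair costs $B$ times its remaining length.
If it has left, the pair costs nothing.
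Charging each pair to its later member, we obtain
\begin{equation}\label{eq:count}
\int_0^\tau Q\diff t=\int_0^\tau Q\,\one\{\text{idle}\}\diff t
+\sum_{0<a_n\leq\tau}B_n\bigl(Q(a_n-)+S(a_n-)\bigr).
\end{equation}
We take expectations, apply~\eqref{eq:poisson} and divide by $\E\tau$:
$$
\rho_0\bar D=\frac{J}{\E C}+\rho_0\bigl(\rho_0\bar D+\beta\bigr).
$$
Since $(1-\rho_0)\E C=u_0$, this is the claim, provided that $\bar D<\infty$.

To see that $\bar D<\infty$, replace $\tau$ by $\min(\tau,x)$ in~\eqref{eq:count}.
The relation then holds with `$\leq$', because a pair costs nothing before both members have arrived.
So $g(x)\coloneqq\E\int_0^{\min(\tau,x)}Q\diff t$, which is at most $\rho_0x^2/2$ and hence finite, satisfies
$(1-\rho_0)g(x)\leq(J/\E C+\rho_0\beta)\,\E\tau$.
Now let $x\to\infty$.
\end{proof}

\begin{lem}\label{lem:idle}
We have
\begin{equation}\label{eq:idle}
J=\sum_k(\rho_0-\rho_k)m_k+\sum_{l\to j\to k}\rho_l\,\E[L_jU_k]<\infty.
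\end{equation}
\end{lem}

\begin{proof}
While the server is idle in stage~$k$, only stations $l\neq k$ can hold messages.
Such a station was empty when the server last left it, and until the server returns, its actions are independent of the new input at~$l$.
Given these actions, the mean total length queued at~$l$ is therefore $\rho_l$ times the time since that departure.
At time $s$ of stage~$k$, this is
$$
\rho_l\Bigl(s+\sum_{j:\;l\to j\to k}L_j\Bigr).
$$
Integrate over the idle instants $s$ of the stage, take expectations, and sum over $k$ and $l\neq k$.
This gives the formula, where $l$ may range over all stages because switchovers have load zero.
All terms are finite, since $U_k\leq T_k$ for a visit and $U_k$ is independent of $L_j$ for a switchover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under Strategy~III, all waiting at station~$i$ takes place while the timer runs, and the timer starts at a stopping time at which the station is empty.
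So $U_i$ is determined by the input at station~$i$ during the following $T_i$ time units, and is independent of all earlier stages.
A switchover time is also independent of all earlier stages.
By~\eqref{eq:length}, the terms of the last sum in~\eqref{eq:idle} are therefore
$$
\rho_l\,\E L_j\,\E U_k=\rho_l\,u_ju_k+\E C\,\rho_l\rho_j\,u_k.
$$
The first product is symmetric in $j,k$ and the second in $l,j$.
For three distinct stages, exactly one of $l\to j\to k$ and $l\to k\to j$ holds, and so does exactly one of $l\to j\to k$ and $j\to l\to k$.
In both cases, each unordered pair of stages thus occurs exactly once with each third stage:
\begin{equation}\label{eq:swap}
\begin{split}
\sum_{l\to j\to k}\rho_l\,\E L_j\,\E U_k={}&\sum_{\{j,k\}}u_ju_k(\rho_0-\rho_j-\rho_k)\\
&+\E C\sum_{\{l,j\}}\rho_l\rho_j(u_0-u_l-u_j).
\end{split}
\end{equation}

It remains to read off~\eqref{eq:main} from Lemma~\ref{lem:pairs}, whose term $\beta/(1-\rho_0)$ is the first term of~\eqref{eq:main}.
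Only pairs of visits contribute to the second line of~\eqref{eq:swap}, which equals
$$
\frac{u_0}{1-\rho_0}\Biggl(\frac{u_0}2\Bigl(\rho_0^2-\sum_{i=1}^N\rho_i^2\Bigr)-\sum_{i=1}^Nf_i\rho_i(\rho_0-\rho_i)\Biggr).
$$
The rest of $J$ is $\sum_k(\rho_0-\rho_k)m_k+\sum_{\{j,k\}}u_ju_k(\rho_0-\rho_j-\rho_k)$.
Here the terms with switchovers only add up to $\frac12\rho_0r_0^{(2)}$, those with one switchover and one visit to $r_0\sum_{i=1}^Nf_i(\rho_0-\rho_i)$, and those with visits only to the square bracket in~\eqref{eq:main}.
Dividing by $\rho_0u_0=\rho_0(r_0+f_0)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Strategy~III was used above only to factorise $\E[L_jU_k]$.
For each of the four strategies, $\bar D$ therefore equals the right-hand side of~\eqref{eq:main} plus
\begin{equation}\label{eq:cov}
\frac1{\rho_0u_0}\sum_{l\to j\to k}\rho_l\Cov(L_j,U_k).
\end{equation}
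A term of this sum vanishes unless both $l$ and $k$ are visits.
For $N=2$ this leaves the triples $2\to2'\to1$ and $1\to1'\to2$, so~\eqref{eq:cov} equals
$$
\frac{\rho_2f_1(\tilde r_2-r_2)+\rho_1f_2(\tilde r_1-r_1)}{\rho_0u_0}.
$$
For $N=2$ the right-hand side of~\eqref{eq:main} is
$$
\frac{\beta}{1-\rho_0}+\frac{r_0\rho_1\rho_2}{\rho_0(1-\rho_0)}+\frac{r_0^{(2)}}{2u_0}
+\frac{\rho_2f_1(r_0+w_1)+\rho_1f_2(r_0+w_2)}{\rho_0u_0}.
$$
The sum of the last two displays is the stated formula.
\end{proof}

\subsection{Existence of the steady state}\label{subsec:steady}
We finally check that $\rho_0<1$ gives the stability used above, for all four strategies.
The vectors $X_n$ of queue lengths at the server's successive arrivals at station~$1$ form a Markov chain.
Put $h(x)\coloneqq\sum_{i=1}^Nb_ix_i$ and $\alpha\coloneqq r_0+\sum_{i=1}^NT_i$.
Start from $X_0=x$, let $C$ be the length of the first cycle, and let $V\coloneqq Q+S$ be the work in the system.
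The mean idle time in this cycle is at most $\alpha$, so~\eqref{eq:poisson} gives
$$
0\leq\E_xV(\sigma)\leq h(x)+\alpha-(1-\rho_0)\,\E_x\sigma
$$
for every integrable stopping time $\sigma\leq C$.
Taking $\sigma=\min(C,t)$ and letting $t\to\infty$ shows that $\E_xC\leq(h(x)+\alpha)/(1-\rho_0)$.
We may then take $\sigma=C$.
All initial messages are served in the first cycle, so $\E_xC\geq h(x)$ and
$$
\E_xh(X_1)=\E_xV(C)\leq\rho_0h(x)+\alpha.
$$
Hence $\E_0h(X_n)\leq\alpha/(1-\rho_0)$ for all~$n$, and the laws of the $X_n$ are tight.

From every state the chain jumps to $0$ with positive probability, because a cycle may pass without arrivals.
On the states accessible from~$0$ it is thus irreducible and aperiodic, and by tightness it is positive recurrent.
By Fatou's lemma, $h$ has finite mean under the stationary law~$\pi$, so $\E C<\infty$.
A regeneration period therefore contains $1/\pi(0)$ cycles on average, and $\E\tau=\E C/\pi(0)<\infty$.

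\end{document}
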